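# Which Reranking Laws Can a Scoring Function Obey? A Copula Perspective

Claude

*Autonomous unpublished manuscript*

## Abstract

Reranking laws predict the error rate of a generator-reranker system from the distribution of the oracle rank of the selected hypothesis. This distribution is postulated, for instance as a Mallows or a Zipf-Mandelbrot model. Many rerankers, however, score each hypothesis separately, using the same function for every list size. We ask which rank distributions such a reranker can have, and whether the predicted error rate is then correct. We show that the rank distributions determine the copula of quality and score. They converge if and only if the tail copula exists, and the possible limits are exactly the mixtures of Mallows laws. For every scoring reranker with such a limit, and with a Beta prior on the generator's error rate, the prediction is asymptotically conservative. It overestimates the error by a factor of at most $(4/e)^\beta$, where $N^{-\beta}$ is the error decay of a perfect reranker. The constant $4/e\approx1.47$ is optimal. We also obtain the exact asymptotic error of Zipf-Mandelbrot scoring rerankers, which undergoes a phase transition.

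## 1 Introduction

A language model can be made more reliable by sampling $N$ hypotheses and letting a reranker select one. To choose $N$, one needs to know how quickly the error decays. Farinhas et al. (2024) address this with **reranking laws**. They describe the reranker by its top-1 marginals, the probabilities of selecting the best hypothesis, the second best, and so on. They posit Mallows or Zipf-Mandelbrot marginals for every $N$ and convert them into an error probability. We call this conversion the **rank formula**.

Reward models and quality estimators have more structure than this description uses: they assign a **score** to each hypothesis without seeing the others. One scoring function must therefore account for the marginals at every $N$. Moreover, the rank of the selected hypothesis generally depends on how good the sampled hypotheses are, and the rank formula ignores this dependence. Which marginals can a scoring function produce, and how wrong can the rank formula be?

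Our contributions are the following:

- We characterize the marginals of scoring rerankers and show that they identify the reranker. Exactly one scoring reranker has given Mallows marginals, and its full ranking does not follow the Mallows model (§3).
- We show that the marginals converge if and only if the tail copula exists. The limits are exactly the mixtures of Mallows laws, and an explicit formula recovers the tail copula from the limit (§4).
- For convergent marginals and Beta-type priors, we show that the rank formula asymptotically overestimates the error by a factor between $1$ and $(4/e)^\beta$, and that $4/e$ cannot be improved. We also find the convergence rates for Zipf-Mandelbrot marginals under such priors, which Farinhas et al. (2024) left open (§5).

**Notation.** We write $U_{(1)}<\dots<U_{(N)}$ for order statistics, $a_N\sim b_N$ when $a_N/b_N\to1$, and $\|X\|_\beta:=\mathbb E[X^\beta]^{1/\beta}$ for $\beta>0$. We use the convention $1/\infty=0$.

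## 2 A Copula Perspective of Generator-Reranker Systems

Each hypothesis has a true quality and a reranker score. After breaking ties at random, we replace these by their quantiles $U$ and $V$, oriented so that **smaller is better**. Both are uniform on $[0,1]$, and $C(u,v):=\mathbb P(U\le u,V\le v)$ is their copula. We make no smoothness assumption on $C$.

> **Definition 1.** The **scoring reranker** with copula $C$ acts on i.i.d. pairs $(U_1,V_1),\dots,(U_N,V_N)$ with law $C$ by selecting the pair with the smallest $V_i$. Let $J_N$ be the rank of the selected $U_i$ among $U_1,\dots,U_N$. The **marginals** of the reranker are $\eta^{(N)}_j:=\mathbb P(J_N=j)$. The reranker is **regular** if $\eta_j:=\lim_N\eta_j^{(N)}$ exists for every $j$.

We identify rerankers that have the same copula. The limits $\eta_j$ need not sum to one. For example, the random reranker is regular, with $\eta_j=0$ for all $j$.

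A hypothesis is acceptable if $U_i\le1-\tau$, where $\tau\in[0,1]$ is independent of all the pairs. Given $\tau$, hypotheses are thus unacceptable independently with probability $\tau$. Constant $\tau$ and $\tau\sim\mathrm{Beta}(\alpha,\beta)$ give the two generators of Farinhas et al. (2024). With $F(u):=\mathbb P(1-\tau<u)$, the error probability is

$$P_{\rm err}(N)=\mathbb E\big[F(U_{(J_N)})\big].\tag{1}$$

The rank formula (Farinhas et al., 2024, Eqs. 4 and 10) is

$$\hat P_{\rm err}(N):=\mathbb E_\tau\Bigg[\sum_{K=0}^N\binom NK\tau^K(1-\tau)^{N-K}\sum_{j>N-K}\eta_j^{(N)}\Bigg]=\mathbb E\big[F(U'_{(J_N)})\big],\tag{2}$$

where $U'_1,\dots,U'_N$ is a fresh uniform sample. The two quantities agree when $J_N$ is independent of the qualities. This independence is built into the ranking models of that paper, but a scoring reranker need not satisfy it.

## 3 Scoring Rerankers with Prescribed Marginals

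### 3.1 Arbitrary marginals

Let $D:=U-C(U,V)$. Given $(U,V)$, this is the probability that another hypothesis is better but receives a worse score. A hypothesis is selected and has rank $j$ when $j-1$ competitors are of this kind and the remaining $N-j$ are worse in both respects. Hence

$$\eta_j^{(N)}=N\binom{N-1}{j-1}\,\mathbb E\big[D^{j-1}(1-V-D)^{N-j}\big].\tag{3}$$

The following result, proved in App. A.1, shows that this is the only constraint. It rests on the insertion measures of Kenyon et al. (2020).

> **Proposition 1.** An array $(\eta^{(N)}_j)_{1\le j\le N<\infty}$ consists of the marginals of a scoring reranker if and only if it has the form (3) for some pair $(V,D)$ with $V$ uniform on $[0,1]$ and $0\le D\le1-V$. In that case the reranker is unique.

The marginals for all $N$ therefore do determine the error probability, although not necessarily through (2).

### 3.2 Mallows and Zipf-Mandelbrot marginals

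The Mallows model with $\rho=e^{-\lambda}\in(0,1)$ gives each ranking a probability proportional to $\rho^{\#\text{inversions}}$. Its marginals are $\eta_j^{(N)}\propto\rho^{j-1}$, the truncations of the geometric law $(1-\rho)\rho^{j-1}$. We call this geometric law a **Mallows law**. The next result, proved in App. A.2, describes all the laws whose truncations can be realized.

> **Proposition 2.** Let $(w_j)_{j\ge1}$ be a probability mass function with $w_1>0$. Some scoring reranker has $\eta_j^{(N)}=w_j/(w_1+\dots+w_N)$ for all $j\le N$ if and only if $w_j=\mathbb E[(1-Q)Q^{j-1}]$ for a random variable $Q\in[0,1)$.
>
> For Mallows marginals, the unique such reranker minimizes $U+T$, where $T$ is independent of $U$ and $\mathbb P(T=k)=(1-\rho)\rho^k$ for $k\ge0$. It lists the oracle ranks in the order $\pi$ with probability proportional to $\rho^{\sum_{i:\pi_i>\pi_{i+1}}(N-i)}$. Consequently, no scoring reranker follows the full Mallows model with parameter $\rho\in(0,1)$ for every $N$.

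This reranker sends hypotheses to random tiers and is perfect within each tier. Its $J_N$ is independent of the order statistics of $U$, so the rank formula is exact for it.

The Zipf-Mandelbrot law, with $p>1$ and $a>-1$, is

$$w_j=\frac{(a+j)^{-p}}{\zeta},\qquad \zeta:=\sum_{i\ge1}(a+i)^{-p}.\tag{4}$$

It also has the required form. Take $Q=e^{-t}$, where $t>0$ has density $t^{p-1}e^{-(a+1)t}/\big(\Gamma(p)\,\zeta\,(1-e^{-t})\big)$. Farinhas et al. (2024) use this integral as a device for reducing their Zipf-Mandelbrot result to the Mallows case. We show next that every regular scoring reranker has such a representation.

## 4 Scoring Rerankers with Many Hypotheses

The **tail copula** (Schmidt and Stadtmüller, 2006) describes the dependence between quality and score among the best hypotheses. It is defined by

$$L(x,y):=\lim_{r\to\infty}r\,C(x/r,\,y/r),\qquad x,y\ge0,\tag{5}$$

when all these limits exist. Its existence is the domain of attraction condition of bivariate extreme value theory. It has the spectral representation

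$$L(x,y)=\mathbb E\big[\min(x/W,\,y)\big]\tag{6}$$

for a random variable $W\in(0,\infty]$, which is unique in law. One can read $W$ as the ratio $U/V$ for a top-scoring hypothesis. A perfect reranker has $W=1$, and a random one has $W=\infty$. The next result is proved in App. A.3, together with (6).

> **Proposition 3.** A scoring reranker is regular if and only if its tail copula exists. In that case, with $H:=W-L(W,1)$ and $Q:=H/(1+H)$,
> $$\eta_j=\mathbb E\big[(1-Q)Q^{j-1}\big],\qquad j\ge1,\tag{7}$$
> where $H=\infty$ and $Q=1$ when $W=\infty$. Every law of $Q$ on $[0,1]$ occurs. The limit $(\eta_j)$ determines the law of $Q$, and hence that of $H$. It then determines the tail copula through
> $$W_z=(z+H_z)\exp\left(\int_z^1\frac{dt}{t+H_t}\right),\qquad 0<z<1,\tag{8}$$
> where $W_z$ and $H_z$ denote the $z$-quantiles of $W$ and $H$.

Thus **the limiting marginals of scoring rerankers are exactly the mixtures of Mallows laws**, with the perfect ($Q=0$) and random ($Q=1$) endpoints included.

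This gives necessary conditions on any proposed reranker model. The limit must be completely monotone, so that, for example, $\eta_1\ge\eta_2\ge\cdots$ and $\eta_j^2\le\eta_{j-1}\eta_{j+1}$. Also, if $\eta_2>0$, then every $\eta_j$ is positive. Apart from the perfect reranker, this excludes the sparse members ($\gamma>1$) of the $\gamma$-entmax family from which Farinhas et al. (2024) derive their models.

**Example 1.** Let the quality be standard exponential, and let the score be the quality plus independent noise $\xi$ with $m:=\mathbb E e^\xi<\infty$. The reranker minimizes $Ue^{-\xi}$, and $\mathbb P(U\le u,\,Ue^{-\xi}\le s)=\mathbb E\min(u,se^\xi)$. For $u=1$ this is asymptotic to $ms$ as $s\to0$, so $L(x,y)=\mathbb E\min(x,ye^\xi/m)$. The reranker is regular, and $W$ has the law of $e^\xi/m$ under the measure tilted by $e^\xi/m$. Unless $\xi$ is constant, the mixture (7) is nondegenerate.

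## 5 Reranking Laws for Scoring Rerankers

### 5.1 Accuracy of the rank formula

We consider priors such that

$$F\text{ is continuous and }F(u)\sim c\,u^\beta\text{ as }u\to0,\qquad c,\beta>0.\tag{9}$$

For $\tau\sim\mathrm{Beta}(\alpha,\beta)$, this holds with $c\,\Gamma(1+\beta)=\Gamma(\alpha+\beta)/\Gamma(\alpha)$. Our main result is proved in App. A.4. The key step uses (8) to turn an optimization over all tail copulas into a pointwise one.

> **Proposition 4.** Consider a regular scoring reranker and a prior satisfying (9).
>
> **(a)** We have
> $$1\le\liminf_{N\to\infty}\frac{\hat P_{\rm err}(N)}{P_{\rm err}(N)}\le\limsup_{N\to\infty}\frac{\hat P_{\rm err}(N)}{P_{\rm err}(N)}\le\left(\frac4e\right)^{\beta}.$$
>
> **(b)** If $\mathbb E J_N^\beta\to\infty$, then $P_{\rm err}(N)\sim\hat P_{\rm err}(N)\sim\mathbb E F(J_N/N)$. If $(J_N^\beta)_N$ is uniformly integrable, then
> $$P_{\rm err}(N)\sim c\,\Gamma(1+\beta)\left(\frac{\|W\|_\beta}{N}\right)^{\beta},\qquad \hat P_{\rm err}(N)\sim c\,\Gamma(1+\beta)\left(\frac{\|1+H\|_\beta}{N}\right)^{\beta},$$
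> and the two constants agree if and only if $Q$ is constant.
>
> **(c)** For every $\kappa\in(1,4/e)$, there are a regular scoring reranker and a Beta prior for which $\lim_N\hat P_{\rm err}(N)/P_{\rm err}(N)>\kappa^\beta$.

In the uniformly integrable case, the reranker needs asymptotically $\|W\|_\beta$ times as many hypotheses as a perfect one to reach a small target error. This overhead can be computed from ranks alone by (8). **The rank formula asymptotically asks for enough hypotheses, and for at most $4/e$ times the number needed.**

The next two examples show that the lower bound in (a) needs both the scoring structure and regularity. The calculations are in App. A.5.

**Example 2.** Let $\tau$ be uniform. Draw a rank from the Mallows marginals. If it is 1 or 2, select rank 2 when the gap $U_{(2)}-U_{(1)}$ exceeds its $1/(1+\rho)$-quantile, and rank 1 otherwise. This reranker looks at the whole list and has exactly the Mallows marginals, yet $\lim_N\hat P_{\rm err}/P_{\rm err}<1$.

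**Example 3.** Let $F(u)=u^2$. Set $V=23/n!-U$ when $U\in[3/n!,\,20/n!]$ for some $n\ge7$, and $V=U$ otherwise. This scoring reranker has $\liminf_N\hat P_{\rm err}/P_{\rm err}<1$.

### 5.2 Zipf-Mandelbrot rerankers

The following result, proved in App. A.6, says what becomes of the Zipf-Mandelbrot reranking law. Part (b) applies to the reranker that Proposition 2 provides for (4).

> **Proposition 5.** **(a)** If a regular scoring reranker has $P_{\rm err}(N)=\hat P_{\rm err}(N)$ for every $N$ and every constant $\tau$, then $Q$ is constant. In particular, no scoring reranker with limit (4) satisfies the rank formula identically.
>
> **(b)** Assume (9), and let a scoring reranker satisfy $\max_{j\le N}|\eta_j^{(N)}/w_j-1|\to0$ with $w$ as in (4). Then
> $$P_{\rm err}(N)\sim\begin{cases}c\,\Gamma(1+\beta)\,\mathbb E[W^\beta]\;N^{-\beta}&\text{if }\beta<p-1,\\[2pt] c\,\zeta^{-1}\,N^{-\beta}\log N&\text{if }\beta=p-1,\\[2pt] \zeta^{-1}\left(\int_0^1F(u)\,u^{-p}\,du\right)N^{-(p-1)}&\text{if }\beta>p-1.\end{cases}$$
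> The ratio $\hat P_{\rm err}/P_{\rm err}$ has a limit strictly above 1 in the first case, and tends to 1 in the other two.

The generator sets the exponent in the first case, and the reranker sets it in the last. The main fits of Farinhas et al. (2024) have $p-1=\gamma/(1-\gamma)<0.23$ and $\beta\in\{0.309,\,0.46\}$. If these fits are extrapolated, all of them fall in the last case, where the rank formula is asymptotically exact. At those values of $\beta$, Proposition 4 limits the asymptotic overestimate of the error to 13% and 20%, respectively, for every regular scoring reranker.

## 6 Discussion and Related Work

**Best-of-$N$ scaling.** Farinhas et al. (2024) prove the rate $N^{-\beta}$ for a perfect reranker, and Schaeffer et al. (2025) relate such power laws to the tail of the difficulty distribution. For imperfect scores, performance has been expressed through score quantiles (Khalaf et al., 2025), ROC curves (Dorner et al., 2025), and the competing score tails of correct and incorrect answers (Yano et al., 2026). These works start from the joint law of score and correctness. We start from oracle ranks and ask what they can be and what they determine.

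**Concomitants.** In statistics, $J_N$ is the rank of the concomitant of an extreme order statistic. Formula (3) is a case of the finite-sample theory of David et al. (1977), and Ledford and Tawn (1998) study the tail behaviour of the concomitant.

The closest result to Proposition 3 is due to Dombry et al. (2018). Under the domain of attraction condition, they show that $\eta_1^{(N)}$ converges, give a spectral formula for the limit, and identify it with Kendall's tau of the limiting copula. Our derivation of (7) from a tail copula extends that formula to all $j$. To our knowledge, the converse, the description of all possible limits, the inversion (8), and the constant $4/e$ are new. The Laplace transform step in the converse is related to Cramér–Wold theorems for regular variation (Basrak et al., 2002; Boman and Lindskog, 2009).

**Random permutations.** Kenyon et al. (2020, §5) describe copulas, there called permutons, by insertion measures and recover them through a differential equation. Up to a reflection, these measures are the conditional laws of $D$ given $V$. Proposition 1 combines their correspondence with (3). We include a proof because we need singular and infinite measures. The ranking law in Proposition 2 is a known generalized riffle shuffle (Stanley, 2001) and, up to symmetry, the major index distribution (see Coopman, 2025). What we add is that the Mallows marginals force it.

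## 7 Conclusions

Requiring a reranker to come from a scoring function strongly restricts its reranking law. Its marginals identify it, and their limit, when it exists, is a mixture of Mallows laws that encodes the whole tail copula. The rank formula is generally inexact for such rerankers. Under Beta priors it is nevertheless asymptotically conservative, within the factor $(4/e)^\beta$.

## 8 Limitations and Broader Impacts

Our results are theoretical, and Propositions 3 and 4 give no rate of convergence. The constant $4/e$ is optimal uniformly in $\beta$, and we do not determine the best constant for each fixed $\beta$. Farinhas et al. (2024) normalize their Zipf-Mandelbrot marginals by letting $a$ vary with $N$. That array satisfies the condition on the marginals in Proposition 5(b), but we prove exact realizability only for the usual normalization with fixed $a$.

Majority voting and minimum Bayes risk decoding compare hypotheses with one another, so they are not scoring rerankers. We also assume that the copula does not depend on $\tau$, just as the marginals in (2) do not. Proposition 4 should therefore not be read as a safety guarantee for a reranker that degrades on harder queries.

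## A Proofs

### A.1 Proof of Proposition 1

Let $\mathcal M$ be the set of Borel measures on $[0,\infty)^2$ whose two marginals are at most Lebesgue measure. For $\Lambda\in\mathcal M$, put

$$L_\Lambda(x,y):=\Lambda([0,x]\times[0,y]),\qquad g_\Lambda(x,y):=x-L_\Lambda(x,y).$$

The function $L_\Lambda$ is 1-Lipschitz in each variable and at most $\min(x,y)$. Hence $g_\Lambda$ is nonnegative and nondecreasing in $x$. Let $\Phi(\Lambda)$ be the image of $\Lambda$ under $(x,y)\mapsto(y,g_\Lambda(x,y))$. When $\Lambda$ is the law of $(U,V)$, the measure $\Phi(\Lambda)$ is the law of $(V,D)$.

> **Lemma 1.** The set $\mathcal M$ is sequentially compact for vague convergence, and $\Phi$ is continuous and injective on it.

*Proof.* The measures in $\mathcal M$ are uniformly bounded on compact sets, and the bounds on the marginals pass to vague limits. This gives compactness.

Let $\Lambda_n\to\Lambda$. Boundaries of rectangles are $\Lambda$-null, so $L_{\Lambda_n}\to L_\Lambda$ pointwise, and locally uniformly by the Lipschitz bound. Let $f$ be continuous with compact support. Since $x\le y+g_{\Lambda_n}(x,y)$, the functions $f(y,g_{\Lambda_n}(x,y))$ vanish outside a common compact set, and they converge uniformly. Hence $\Phi(\Lambda_n)\to\Phi(\Lambda)$.

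For injectivity, disintegrate $\Lambda=dy\,K_y(dx)$ with sub-probability measures $K_y$. Let $\nu_y$ be the image of $K_y$ under $g_\Lambda(\cdot,y)$. The family $(\nu_y)$ disintegrates $\Phi(\Lambda)$, so it is determined by $\Phi(\Lambda)$ for almost every $y$. Fix $x$ and write

$$g(y):=g_\Lambda(x,y)=x-\int_0^yK_s([0,x])\,ds.$$

By monotonicity, $\{x':g_\Lambda(x',y)<g(y)\}\subseteq[0,x]\subseteq\{x':g_\Lambda(x',y)\le g(y)\}$. Therefore

$$\nu_y\big([0,g(y))\big)\le-g'(y)\le\nu_y\big([0,g(y)]\big)\quad\text{for almost every }y.$$

Let $g_1,g_2$ come from two measures with the same image under $\Phi$. At almost every $y$ with $g_1(y)>g_2(y)$,

$$-g_1'\ge\nu_y([0,g_1))\ge\nu_y([0,g_2])\ge-g_2',$$

and the same holds with the indices exchanged. So the absolutely continuous function $(g_1-g_2)^2$ is nonincreasing. It vanishes at $y=0$, hence everywhere. Since $x$ was arbitrary, the two measures coincide. ∎

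**Necessity and uniqueness.** Necessity is (3). By (3), the marginals give all mixed moments of the bounded pair $(D,1-V-D)$, and hence the law of $(V,D)$. By Lemma 1, this law determines $C$.

**Existence.** Let $\mu$ be the law of a pair $(V,D)$ as in the statement. Take the first $n$ terms of an i.i.d. sequence with law $\mu$, and label them $(v_i,d_i)$ so that $v_1<\dots<v_n$. Almost surely their empirical measure converges to $\mu$ and $\max_i|v_i-i/n|\to0$. Fix such a realization.

Put $c_i:=\min(\lfloor nd_i\rfloor,\,n-i)$. Since $d_i\le1-v_i$, we have $|c_i/n-d_i|\le1/n+|v_i-i/n|$. Define a permutation $\sigma$ by letting $\sigma(i)$ be the $(c_i+1)$th smallest value not yet used. Then $\#\{k>i:\sigma(k)<\sigma(i)\}=c_i$.

Let $C_n$ spread mass $1/n$ uniformly on each square

$$\Big(\tfrac{\sigma(i)-1}n,\tfrac{\sigma(i)}n\Big]\times\Big(\tfrac{i-1}n,\tfrac in\Big].$$

This is a copula, and on the $i$th square $u-C_n(u,v)\in[c_i/n,(c_i+1)/n]$. Hence $\Phi(C_n)\to\mu$. A subsequence of $(C_n)$ converges to a copula $C$, and $\Phi(C)=\mu$ by Lemma 1. ∎

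### A.2 Proof of Proposition 2

The truncated marginals converge to $w$. If they are realizable, Proposition 3, whose proof does not use the present result, gives the mixture representation. Moreover $Q<1$ almost surely, because $1=\sum_jw_j=\mathbb P(Q<1)$.

Conversely, let $Q_1,Q_2,\dots$ be i.i.d. copies of $Q$. Put $\Pi_0:=1$ and $\Pi_k:=Q_1\cdots Q_k$, so that $\Pi_k\downarrow0$ almost surely. Given this sequence, draw $T=k$ with probability $\Pi_k-\Pi_{k+1}$. Let $X$ be an independent uniform variable, and define $(V,D)$ by

$$D=\Pi_{T+1}X,\qquad 1-V-D=\Pi_T(1-X).\tag{10}$$

Given the sequence and $T$, the variable $1-V$ is uniform on $[\Pi_{T+1},\Pi_T]$. Each such interval is chosen with probability equal to its length, so $V$ is uniform on $[0,1]$.

Since $N\binom{N-1}{j-1}\mathbb E[X^{j-1}(1-X)^{N-j}]=1$, the right side of (3) equals

$$\sum_{k\ge0}\mathbb E\big[(\Pi_k-\Pi_{k+1})\,\Pi_{k+1}^{j-1}\,\Pi_k^{N-j}\big]=w_j\sum_{k\ge0}\big(\mathbb EQ^N\big)^k=\frac{w_j}{1-\mathbb EQ^N}.$$

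As $1-\mathbb EQ^N=w_1+\dots+w_N$, Proposition 1 supplies the reranker.

Now consider the reranker that minimizes $U+T$ with geometric $T$. A competitor $(U',T')$ is better but scored worse when $U'<U$ and $T'>T$. It is worse in both respects when $U'>U$ and $T'\ge T$. So $D=\rho^{T+1}U$ and $1-V-D=\rho^T(1-U)$, which is (10) with $Q\equiv\rho$. This reranker therefore has Mallows marginals, and by Proposition 1 no other scoring reranker does.

Index the tiers $T_1,\dots,T_N$ by oracle rank. They remain i.i.d. The output order is $\pi$ exactly when $T_{\pi_1}\le\dots\le T_{\pi_N}$, with strict inequality wherever $\pi_i>\pi_{i+1}$. Summing over $T_{\pi_1}$ and the successive increments gives the probability

$$\rho^{\sum_{i:\pi_i>\pi_{i+1}}(N-i)}\prod_{i=1}^N\frac{1-\rho}{1-\rho^i}.$$

Relative to the identity, the order $(2,1,3)$ has weight $\rho^2$, whereas the Mallows model gives it weight $\rho$. ∎

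### A.3 Proof of Proposition 3

Let $\Lambda_N\in\mathcal M$ be $N$ times the law of $(NU,NV)$. Then $L_{\Lambda_N}(x,y)=NC(x/N,y/N)$ for $x,y\le N$, and $\mu_N:=\Phi(\Lambda_N)$ is $N$ times the law of $(NV,ND)$. We write $(y,b)$ for the coordinates of $\mu_N$. By (3), for $0<s<1$,

$$\varphi_N(s):=\mathbb E\big[(1-s)^{J_N-1}\big]=N\,\mathbb E\big[(1-V-sD)^{N-1}\big].\tag{11}$$

**Step 1: limits along subsequences.** Suppose that $\Lambda_N\to\Lambda$ along a subsequence. Fix $t>0$ and put $n:=\lceil tN\rceil$. We claim that, along the subsequence,

$$\frac Nn\,\varphi_n(s)=\int\Big(1-\frac{y+sb}N\Big)^{n-1}d\mu_N\longrightarrow\int e^{-t(y+sb)}\,d\Phi(\Lambda).\tag{12}$$

Indeed, $\mu_N\to\Phi(\Lambda)$ vaguely by Lemma 1, and the integrands converge locally uniformly. For large $N$, they lie between $0$ and $e^{-t(y+sb)/2}$ on the support of $\mu_N$. The $y$-marginals are at most Lebesgue measure, so the contribution from outside $[0,r]^2$ is at most $(2/t)(e^{-tr/2}+e^{-tsr/2})$. This tends to zero as $r\to\infty$, uniformly in $N$, which proves (12).

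**Step 2: regularity implies that the tail copula exists.** For a regular reranker, $\varphi_N(s)\to\varphi(s):=\sum_j\eta_j(1-s)^{j-1}$. By (12), every subsequential limit $\Lambda$ satisfies

$$\int e^{-ty-tsb}\,d\Phi(\Lambda)=\frac{\varphi(s)}t,\qquad t>0,\quad 0<s<1.$$

A Laplace transform that is finite on a nonempty open set is determined by its values there, and it determines the measure. So all subsequential limits have the same image under $\Phi$. By Lemma 1 they coincide, and $\Lambda_N$ converges. This gives (5) along integers $r$, and the Lipschitz property of $C$ extends it to real $r$.

**Step 3: the tail copula gives (6) and (7).** If (5) holds, then $\Lambda_N\to\Lambda$ with $L_\Lambda=L$. By (5), $L(rx,ry)=rL(x,y)$, so $\Lambda(rB)=r\Lambda(B)$ for all Borel sets $B$ and all $r>0$. The axes are $\Lambda$-null.

For $B\subseteq(0,\infty)$, define $\mathbb P(W\in B):=\Lambda\{y\le1,\ x/y\in B\}$, and place the remaining mass at $\infty$. Homogeneity gives $\Lambda\{y\le r,\ x/y\in B\}=r\,\mathbb P(W\in B)$. Hence, for $f\ge0$,

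$$\int f\,d\Lambda=\int_0^\infty\mathbb E\big[f(Wy,y);\,W<\infty\big]\,dy.\tag{13}$$

Indicators of rectangles yield (6). Conversely, (6) implies (13), so the law of $W$ is unique.

Since $g_\Lambda(Wy,y)=yH$, formula (12) with $t=1$ gives

$$\varphi_N(s)\to\int_0^\infty\mathbb E\big[e^{-y(1+sH)}\big]\,dy=\mathbb E\Big[\frac1{1+sH}\Big]=\sum_{j\ge1}\mathbb E\big[(1-Q)Q^{j-1}\big](1-s)^{j-1}.$$

The continuity theorem for generating functions gives regularity and (7). Summing (7) gives $\eta_1+\dots+\eta_n=1-\mathbb EQ^n$, so the limit determines the moments of $Q$, and hence its law.

**Step 4: every mixture occurs.** Given $Q\in[0,1]$, let $H=Q/(1-Q)$ be independent of a uniform $V$, and put $D:=\min(HV,1-V)$. Proposition 1 provides a reranker with this law of $(V,D)$. Substitute $V=y/N$ in (11). For $N\ge2$ the integrand is at most $e^{-y/2}$, and it converges to $e^{-y(1+sH)}$, also when $H=\infty$. Hence $\varphi_N(s)\to\mathbb E[1/(1+sH)]$, as required.

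**Step 5: inversion.** The map $w\mapsto w-L(w,1)$ is continuous, nondecreasing, and at least $w-1$. It therefore carries $W_z$ to $H_z$. Put $A(z):=1-\int_z^1dt/W_t$. If $W_z<\infty$, then (6) gives

$$L(W_z,1)=\int_0^1\min(W_z/W_t,\,1)\,dt=z+W_z\int_z^1\frac{dt}{W_t}.$$

Thus $z+H_z=W_zA(z)$, and in particular $A(z)>0$. If $W_z=\infty$, then $H_z=\infty$ and $A(z)=1$.

In both cases $A'(z)/A(z)=1/(z+H_z)$ almost everywhere. The function $A$ is positive and locally Lipschitz on $(0,1]$, with $A(1)=1$. Hence $A(z)=\exp\big(-\int_z^1dt/(t+H_t)\big)$, which gives (8). ∎

### A.4 Proof of Proposition 4

We use three lemmas. The first shows that dependence between ranks and qualities matters only for bounded ranks. By (9), $F(u)/u^\beta$ extends to a continuous positive function on $[0,1]$. Below, $c_1,c_2$ denote constants that depend only on $F$.

> **Lemma 2.** For every $\delta>0$ there is $k_0$ such that, for all $k\ge k_0$, all $N$, and every random index $J\in\{1,\dots,N\}$, which may depend on the sample,
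> $$\mathbb E\big[\,|F(U_{(J)})-F(J/N)|;\ J>k\big]\le\delta\,\mathbb EF(J/N).$$

*Proof.* Choose $\theta\in(0,1)$ so that $|u/u'-1|\le\theta$ implies $|F(u)-F(u')|\le\frac\delta2F(u')$ for $u,u'\in(0,1]$. Let $B_j:=\{|NU_{(j)}/j-1|>\theta\}$. Outside $B_J$, the contribution is at most $\frac\delta2\mathbb EF(J/N)$.

The binomial Chernoff bounds give $\mathbb P(B_j)\le2e^{-\theta^2j/4}$. For positive integers $m$,

$$\mathbb EU_{(j)}^m=\prod_{i=0}^{m-1}\frac{j+i}{N+1+i}\le m!\,(j/N)^m,\qquad\text{hence}\qquad\mathbb E\big[F(U_{(j)})^2\big]\le c_1(j/N)^{2\beta}.\tag{14}$$

By the Cauchy–Schwarz inequality, the remaining contribution is at most

$$\sum_{k<j\le N}\mathbb E\big[F(U_{(j)})+F(j/N);\,B_j\big]\le c_2N^{-\beta}\sum_{j>k}j^\beta e^{-\theta^2j/8}.$$

For $k$ beyond a threshold independent of $N$, this is at most $\frac\delta2F(1/N)\le\frac\delta2\mathbb EF(J/N)$. ∎

> **Lemma 3.** For a regular scoring reranker, $NU_{(J_N)}\to WZ$ and $NU'_{(J_N)}\to(1+H)Z$ in law on $[0,\infty]$, where $Z$ is standard exponential and independent of $W$.

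*Proof.* Fix $r<\infty$. Conditioning on the selected pair gives

$$\mathbb P(NU_{(J_N)}\le r)=\int\mathbf 1\{x\le r\}(1-y/N)^{N-1}d\Lambda_N\longrightarrow\int\mathbf 1\{x\le r\}e^{-y}d\Lambda=\mathbb P(WZ\le r).$$

The convergence holds because the line $x=r$ is $\Lambda$-null and the integrand is at most $e^{-y/2}$ for $N\ge2$. The last equality is (13).

Next, $\mathbb P(NU'_{(J_N)}\le r)=\sum_j\eta_j^{(N)}\mathbb P(NU'_{(j)}\le r)$, and the $j$th term is at most $r^j/j!$. The sum therefore converges to $\sum_j\eta_j\,\mathbb P(Z_1+\dots+Z_j\le r)$, with i.i.d. standard exponentials $Z_i$. Now use (7). Given $Q<1$, the resulting geometric sum of exponentials is exponential with mean $1/(1-Q)=1+H$. ∎

> **Lemma 4.** We have $W\le1+H$, with equality almost surely if and only if $Q$ is constant. If $\mathbb EW^\beta<\infty$, then $\|1+H\|_\beta\le(4/e)\,\|W\|_\beta$.

*Proof.* On $\{W<\infty\}$ we have $1+H-W=1-L(W,1)\ge0$. Suppose that equality holds almost surely, and let $W'$ be an independent copy of $W$. By (6), $W'\le W$ almost surely on $\{W<\infty\}$. So either $W=\infty$ almost surely or $W$ is a finite constant, and in both cases $Q$ is constant. Conversely, if $Q$ is constant, then (8) gives $W=1+H$.

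Now assume $\mathbb EW^\beta<\infty$ and put

$$S:=\log\frac{1+H}W=\log\Big(1+\frac{1-L(W,1)}W\Big).$$

Then $S$ is a nonincreasing function of $W$, and $H$ is a nondecreasing one. Chebyshev's association inequality and Jensen's inequality give

$$\mathbb EW^\beta=\mathbb E\big[(1+H)^\beta e^{-\beta S}\big]\ge\mathbb E\big[(1+H)^\beta\big]\,\mathbb E\big[e^{-\beta S}\big]\ge\mathbb E\big[(1+H)^\beta\big]\,e^{-\beta\,\mathbb ES}.$$

It remains to show that $\mathbb ES\le\log(4/e)$. By (8) and Tonelli's theorem,

$$\mathbb ES=\int_0^1\left[\log\frac{1+H_z}{z+H_z}-\frac z{z+H_z}\right]dz.\tag{15}$$

The two terms are nonnegative and at most $\log(1/z)$ and $1$, respectively, so both are integrable.

With $r:=z/(z+H_z)$, the integrand is $\log\big(1+\frac{1-z}z\,r\big)-r$. For $z\ge\frac12$, it is at most $0$. For $z<\frac12$, it is concave in $r$ and largest at $r=(1-2z)/(1-z)$, that is, at

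$$H_z=\frac{z^2}{1-2z}.\tag{16}$$

Therefore

$$\mathbb ES\le\int_0^{1/2}\left[\log\frac{1-z}z-\frac{1-2z}{1-z}\right]dz=\log2-(1-\log2)=\log\frac4e.\qquad∎$$

**Proof of (a) and (b).** Put

$$X_N:=N^\beta F(U_{(J_N)}),\qquad\hat X_N:=N^\beta F(U'_{(J_N)}),\qquad M_N:=N^\beta\,\mathbb EF(J_N/N).$$

The ratio in (a) is $\mathbb E\hat X_N/\mathbb EX_N$, and $M_N$ lies between two positive constant multiples of $\mathbb EJ_N^\beta$. For fixed $k$, (14) shows that $X_N\mathbf 1\{J_N\le k\}$ and $\hat X_N\mathbf 1\{J_N\le k\}$ are bounded in $L^2$. Every subsequence has a further subsequence on which $M_N$ either tends to infinity or stays bounded, so it suffices to treat these two cases.

*Case 1: $M_N\to\infty$.* For fixed $k$, the event $\{J_N\le k\}$ contributes $O(1)$ to each of $\mathbb EX_N$, $\mathbb E\hat X_N$ and $M_N$. Lemma 2, applied to both samples, then gives $\mathbb EX_N\sim M_N\sim\mathbb E\hat X_N$. This also proves the first claim of (b).

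*Case 2: $M_N\le M<\infty$.* Then $(J_N)$ is tight along the subsequence, so $\sum_j\eta_j=1$ and $W<\infty$ almost surely. By Lemma 3 and (9), $X_N$ and $\hat X_N$ converge in law to $c(WZ)^\beta$ and $c((1+H)Z)^\beta$.

Pass to a further subsequence on which $(X_N,\hat X_N,J_N)$ converges jointly in law to some $(X,\hat X,J)$, with $J$ finite. By Lemma 2, $\mathbb EX_N$ and $\mathbb E\hat X_N$ are bounded. Fatou's lemma then shows that

$$\mathbb EX=c\,\Gamma(1+\beta)\,\mathbb EW^\beta\qquad\text{and}\qquad\mathbb E\hat X=c\,\Gamma(1+\beta)\,\mathbb E(1+H)^\beta$$

are finite, and that $\liminf\mathbb EX_N\ge\mathbb EX>0$.

For fixed $k$, the $L^2$ bound gives $\mathbb E[X_N;J_N\le k]\to\mathbb E[X;J\le k]$, and likewise for $\hat X_N$. For $k\ge k_0$, Lemma 2 gives $|\mathbb E[\hat X_N-X_N;\,J_N>k]|\le2\delta M$. Letting $N\to\infty$, then $k\to\infty$, then $\delta\to0$, we obtain

$$\mathbb E\hat X_N-\mathbb EX_N\longrightarrow\mathbb E\hat X-\mathbb EX.$$

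This limit is nonnegative by Lemma 4. Every limit point of $\mathbb E\hat X_N/\mathbb EX_N$ therefore lies in $[1,\ \mathbb E\hat X/\mathbb EX]$. By Lemma 4, this interval is contained in $[1,(4/e)^\beta]$, which proves (a).

If $(J_N^\beta)$ is uniformly integrable, we are in Case 2. Lemma 2 also gives

$$\mathbb E[X_N;J_N>k]\le N^\beta\,\mathbb E[F(J_N/N);J_N>k]+\delta M,$$

and the first term on the right tends to zero as $k\to\infty$, uniformly in $N$. Hence $\mathbb EX_N\to\mathbb EX$, and similarly $\mathbb E\hat X_N\to\mathbb E\hat X$. The equality case in Lemma 4 completes (b).

**Proof of (c).** The maximizer (16) is increasing in $z$, so its truncations are quantile functions. For $m>0$, let

$$H_z:=\min\Big(\frac{z^2}{1-2z},\,m\Big)\ \text{ for }z<\tfrac12,\qquad H_z:=m\ \text{ for }z\ge\tfrac12.$$

Apply Proposition 2 with $Q=H/(1+H)\le m/(1+m)$. The resulting reranker is regular, and $\eta_j^{(N)}\le w_j/w_1$ decays geometrically in $j$, uniformly in $N$. So $(J_N^\beta)$ is uniformly integrable for every $\beta$.

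By dominated convergence in (15), $\mathbb ES\to\log(4/e)$ as $m\to\infty$. Fix $m$ with $\mathbb ES>\log\kappa$. Then $W\le1+H\le1+m$, and $\log W=\log(1+H)-S$ is integrable. Power means converge to geometric means, so

$$\lim_{\beta\downarrow0}\frac{\|1+H\|_\beta}{\|W\|_\beta}=e^{\mathbb ES}>\kappa.$$

By (b), any $\mathrm{Beta}(\alpha,\beta)$ prior with sufficiently small $\beta$ has the required property. ∎

### A.5 Proofs of Examples 2 and 3

**Example 2.** Given that the drawn rank is 1 or 2, both the Mallows marginals and the modified rule choose rank 2 with probability $\rho/(1+\rho)$. So the marginals are unchanged.

The variable $N(U_{(2)}-U_{(1)})$ is bounded in $L^2$ and converges in law to a standard exponential $Z$. The scaled threshold converges to $t=\log(1+1/\rho)$. Since $F(u)=u$ and the drawn rank is 1 or 2 with limiting probability $1-\rho^2$,

$$N(P_{\rm err}-\hat P_{\rm err})\to(1-\rho^2)\big(\mathbb E[Z;Z>t]-e^{-t}\big)=\rho(1-\rho)\log(1+1/\rho)>0.$$

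Meanwhile $N\hat P_{\rm err}=\frac N{N+1}\mathbb EJ_N\to1/(1-\rho)$, which is finite. ∎

**Example 3.** The intervals are disjoint and each is reflected onto itself, so $V$ is uniform. Take $N=n!$ with $n\to\infty$. The selected hypothesis has $NV=y$ with density $(1-y/N)^{N-1}$.

For fixed $y>0$ and large $n$, its values $(NU,ND)=(x,b)$ equal $(23-y,\,20-y)$ if $3\le y\le20$, and $(y,0)$ otherwise. Given the selected pair, $J_N-1$ is binomial with parameters $N-1$ and $D/(1-V)$. So the conditional mean of $J_N(J_N+1)$ tends to $b^2+4b+2$.

We have $\hat P_{\rm err}=\mathbb E[J_N(J_N+1)]/((N+1)(N+2))$. The bounds $U\le7V$ and $D/(1-V)\le14V$ justify dominated convergence. Thus $N^2\hat P_{\rm err}$ has a finite limit. Using $\int_0^\infty(y^2-2)e^{-y}dy=0$, we also get

$$N^2(P_{\rm err}-\hat P_{\rm err})\to\int_0^\infty(x^2-b^2-4b-2)e^{-y}dy=\int_3^{20}(49-2y-y^2)e^{-y}dy=24e^{-3}+435e^{-20}>0.\qquad∎$$

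### A.6 Proof of Proposition 5

**(a)** Equality for every constant $\tau$ means that $U_{(J_N)}$ and $U'_{(J_N)}$ have the same law. By Lemma 3, so do $WZ$ and $(1+H)Z$. Since $WZ\le(1+H)Z$, the two are equal almost surely, and Lemma 4 shows that $Q$ is constant. The law (4) is not geometric, so its $Q$ is not constant.

**(b)** The reranker is regular with limit $w$. If $\beta<p-1$, then $\sum_jj^\beta w_j<\infty$, so $(J_N^\beta)$ is uniformly integrable. Proposition 4(b) gives the asymptotics. It also gives the strict inequality, because $Q$ is not constant.

If $\beta\ge p-1$, then $\mathbb EJ_N^\beta\to\infty$, and Proposition 4(b) gives

$$P_{\rm err}(N)\sim\hat P_{\rm err}(N)\sim\zeta^{-1}\sum_{j=1}^N(a+j)^{-p}F(j/N).$$

For $\beta=p-1$, fix a small $\varepsilon>0$. The terms with $j>\varepsilon N$ contribute $O(N^{-\beta})$. In the other terms, $F(j/N)/(j/N)^\beta$ is arbitrarily close to $c$ when $\varepsilon$ is small, and $\sum_{j\le\varepsilon N}j^\beta(a+j)^{-p}\sim\log N$. This gives the second case.

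For $\beta>p-1$, the sum equals

$$N^{1-p}\int_0^1F\Big(\frac{\lceil Nu\rceil}N\Big)\Big(\frac{a+\lceil Nu\rceil}N\Big)^{-p}du.$$

The integrand converges to $F(u)u^{-p}$ and is at most a constant times $\max(1,u^{\beta-p})$, which is integrable. Dominated convergence gives the third case. ∎
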